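# Optimal learning strategies for Kriging-based reliability analysis with the Gaussian kernel

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive Kriging estimates a probability of failure from few evaluations of the performance function. This article determines how few are possible with the Gaussian kernel, the usual choice in practice. Let the performance function be a sample path of the Kriging model, with $d\ge2$ bounded random inputs, and put $L=\log(1/\varepsilon)$. We prove that estimating the failure probability to within $\varepsilon$ takes $\Theta(L^{d-1})$ evaluations. The $U$ learning function, which neglects the correlation among candidate samples, attains this order. No strategy improves on it, however it uses that correlation and however far it looks ahead. If the evaluations must be made in $r$ parallel iterations, the optimal number is of order $L^{d-1}(L/\log^dL)^{(d-1)/(d^r-1)}$, uniformly in $r$. Hence $\log_d\log\log(1/\varepsilon)+O(1)$ iterations are necessary and sufficient to match sequential learning. The lower bounds rest on a new estimate of how small the Kriging variance can be on the random limit state.

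**Key words**: *Reliability analysis; Kriging; Gaussian kernel; U learning function; Optimal learning strategy; Parallel learning*

## 1. Introduction

The safety of an engineered system is commonly summarized by its probability of failure,

$$P_f=\int_{g(x)\le0}\rho(x)\,dx,\tag{1}$$

where $\rho$ is the density of the random inputs and $g$ is the performance function. Each evaluation of $g$ may require a long simulation. Methods such as EGRA [2] and AK-MCS [3] therefore replace $g$ by a Kriging model and let a learning function choose the training samples. Many learning functions have been proposed and compared on benchmarks [4].

Zhou et al. [1] ask which learning strategy is theoretically optimal. Working with the Gaussian kernel, they show that the $U$ function of [3] maximizes a one-step variance reduction when the Kriging outputs are treated as independent. They also derive a far more expensive rule that uses the Kriging correlation, and it saves about 11% of the evaluations in their example. Finally, they propose parallel versions and leave the choice of batch size open. A one-step criterion does not tell how many evaluations the best strategy needs, how much the correlation can save, or what parallelism costs.

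The existing theory does not settle these questions either. The optimal strategy solves an intractable dynamic program, which motivates stepwise uncertainty reduction [5], [6]. Several such strategies are known to be consistent [7]. For noisy level set estimation there are upper bounds that are polynomial in the accuracy [8], [9]. For functions of finite smoothness, adaptivity is known to gain one dimension, again at polynomial cost [10], [11]. For the Gaussian kernel, space-filling designs reach accuracy $e^{-L}$ with $O((L/\log L)^d)$ samples [12]. We know of no better upper bound, and no matching lower bound, for adaptive estimation of $P_f$ with this kernel.

In this paper, all three questions are answered up to constant factors. Let $n^*(\varepsilon,r)$ be the least number of evaluations with which any strategy estimates $P_f$ to within $\varepsilon=e^{-L}$, at fixed confidence, in $r$ iterations. Theorems 1–3 show that

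$$n^*(\varepsilon,r)\asymp L^{d-1}\left(\frac{L}{(\log L)^d}\right)^{\frac{d-1}{d^r-1}},\qquad 1\le r\le\infty,\tag{2}$$

and that the $U$ function attains the sequential order $L^{d-1}$. Thus the Kriging correlation is worth at most a constant factor.

The main difficulty is the lower bound. On a hyperplane, $O((L/\log L)^{d-1})$ samples already push the Kriging standard deviation below $e^{-L}$. One must show that the random limit state allows no such logarithmic saving. This is a quantitative transcendence statement, in the spirit of the estimates of Coman and Poletsky [14] for the exponential curve. We construct one surface with the required property by a quadratic recursion, and then transfer the property to the random surface. Three other ingredients are adapted from earlier work: determinant bounds for greedy approximation [13], squared kernels in lower bounds for integration [15], and batches chosen by variance among the remaining candidates [16].

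Section 2 describes the model. Section 3 analyzes learning without the Kriging correlation, and Section 4 bounds all strategies that may use it. Section 5 treats parallel enrichment. Section 6 gives examples, and Section 7 concludes.

## 2. Adaptive Kriging-based Reliability Analysis

### 2.1 Kriging model

Let $d\ge2$. The density $\rho$ is positive and continuous on a connected open set $\Omega\subset\mathbb R^d$, and zero elsewhere. The set $\Omega$ is bounded except in Section 6.2.

The function $g$ is a Gaussian process with a known polynomial trend $\beta$ and a known Gaussian kernel. After rescaling $g$ and the coordinates, the kernel is $K(x,x')=e^{-|x-x'|^2/2}$, and

$$g(x)=\beta(x)+\sum_{\alpha\in\mathbb N^d}\xi_\alpha\varphi_\alpha(x),\qquad \varphi_\alpha(x)=e^{-x\cdot x/2}\frac{x^\alpha}{\sqrt{\alpha!}},\tag{3}$$

with independent standard normal $\xi_\alpha$. Both $g$ and the $\ell^2$-valued map $\varphi=(\varphi_\alpha)$ extend to entire functions on $\mathbb C^d$. The law of $g-\beta$ is invariant under rigid motions.

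The $\varphi_\alpha$ form an orthonormal basis of the reproducing kernel Hilbert space $H$ of $K$. For a finite training set $X$, the Kriging covariance $k_X$ is the reproducing kernel of $\{f\in H:f|_X=0\}$. The Kriging standard deviation is

$$\sigma_X(x)=\operatorname{dist}\big(\varphi(x),\operatorname{span}\varphi(X)\big)=\max\{|f(x)|:\|f\|_H\le1,\ f|_X=0\}.\tag{4}$$

The posterior of $g$ is Gaussian, with the Kriging mean $\mu$ and covariance $k_X$, also when $X$ is chosen adaptively.

### 2.2 Learning strategies

In each iteration a *strategy* evaluates $g$ exactly at finitely many points of $\mathbb R^d$. These points are arbitrary measurable functions of the earlier responses and an independent random seed. At the end the strategy returns an estimate $\hat P_f$.

Put $\pi_0=\mathbb P(0<P_f<1)>0$ and fix $\eta\in(0,\pi_0)$. Let $n^*(\varepsilon,r)$ be the least $n$ for which some strategy with at most $n$ evaluations and at most $r$ iterations has

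$$\mathbb P(|\hat P_f-P_f|>\varepsilon)\le\eta .$$

We always write $L=\log(1/\varepsilon)$ and take $\varepsilon$ sufficiently small. Positive constants $c,C$ may depend on the model, on $\eta$ and on the chart defined below. They never depend on $\varepsilon$, on $r$, on sample sizes or on the strategy. The symbol $C(g)$ denotes such a constant that also depends on $g$ and is almost surely finite.

### 2.3 Coordinates near the limit state

A *chart* consists of Cartesian coordinates $x=(v,y)\in\mathbb R^{d-1}\times\mathbb R$ and two numbers $\gamma>0$ and $h\in(0,1)$. Write $V=[-h,h]^d$, and let $D_t$ be the closed complex polydisc of radius $t$. Define the events

$$\mathcal E=\Big\{\sup_{D_{4h}}|g-\gamma y|<\tfrac{\gamma h}4\Big\},\qquad \mathcal E'=\Big\{\sup_{D_{4h}}|g-\gamma y|<\tfrac{\gamma h}2\Big\}.\tag{5}$$

On $\mathcal E'$, Rouché's theorem solves $g(v,y)=\gamma s$ by a unique holomorphic function $y=\psi(v,s)$ on the interior of $D_{3h}$. It is real for real arguments and satisfies $|\psi-s|<h/2$. Cauchy's estimate gives $|\partial_yg-\gamma|\le\gamma/2$ on $D_{3h}$. Put $\Psi(v,s)=(v,\psi(v,s))$. For $w\le h/2$,

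$$T_w:=\{x\in V:|g(x)|\le\gamma w\}=\Psi\big([-h,h]^{d-1}\times[-w,w]\big),\tag{6}$$

and the Jacobian of $\Psi$ lies in $[2/3,2]$.

Almost surely $g$ and $\nabla g$ have no common zero, by Bulinskaya's lemma [17]. By Taylor's theorem, every zero of $g$ then lies inside the cube $V$ of a chart for which $\mathcal E$ holds, with $h$ as small as desired. These conditions are open, so a fixed countable dense family of charts suffices.

## 3. Optimal learning without considering Kriging correlation

Let $S$ consist of $N\ge10$ independent candidate samples from $\rho$, and put $u=3\sqrt{\log N}$. A sample is *undecided* if $|\mu(x)|<u\sigma(x)$, that is, if $U(x)=|\mu(x)|/\sigma(x)<u$.

**Algorithm 1.** AK-MCS with threshold $u$

1. If some sample is undecided, evaluate the one with the smallest $U$, update the Kriging model, and repeat.
2. Label each sample by the sign of $\mu$, and return the fraction labelled as failed.

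***Theorem 1.*** With probability at least $1-2/N$, Algorithm 1 labels all $N$ samples correctly and uses at most $C(g)(\log N)^{d-1}$ evaluations. The same holds for any other rule that selects among the undecided samples. Consequently $n^*(\varepsilon,\infty)\le CL^{d-1}$.

Call a sequence of points *$\ell$-separated* if each has Kriging standard deviation at least $e^{-\ell}$ given its predecessors.

***Lemma 1.*** Let $\ell\ge2$.

(i) An $\ell$-separated sequence in $\Omega$ has length at most $C(\ell/\log\ell)^d$.

(ii) If also $|g|\le e^{-t}$ along the sequence, where $1\le t\le\ell$, its length is at most $C(g)\ell^d/t$.

**Proof.** Suppose that all the unit vectors $\varphi(x_i)$ lie within $\delta=e^{-2\ell}/16$ of a subspace of dimension $q$. We claim that the length is less than $2q$. Otherwise, split each of the first $2q$ vectors into its projection and its residual, and expand their exterior product. Terms with more than $q$ projections vanish. By (4),

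$$e^{-2q\ell}\le\|\varphi(x_1)\wedge\dots\wedge\varphi(x_{2q})\|\le2^{2q}\delta^{q}=4^{-q}e^{-2q\ell},$$

which is impossible. It remains to find suitable subspaces.

For (i), keep the coordinates with $|\alpha|<k$. If $|x|\le R$, the squared residual is at most $R^{2k}/k!$. Hence some $k\le C\ell/\log\ell$ suffices.

For (ii), cover the zeros of $g$ in $\overline\Omega$ by the interiors of finitely many cubes $V$ for which $\mathcal E$ holds. For $t\ge t_0(g)$, each point of the sequence is $\Psi(v,s)$ in one of these charts, with $|v_i|\le h$ and $|s|\le e^{-t}/\gamma$. The map $\varphi\circ\Psi$ is holomorphic and bounded on $D_{2h}$. Its Taylor term in $v^as^b$ therefore has norm at most $C(g)2^{-|a|}e^{-bt/2}$ at such a point. The coefficients with $|a|\le C(g)\ell$ and $b\le C(g)\ell/t$, taken over all the charts, span the required subspace. For $t<t_0(g)$, use (i). ∎

**Proof of Theorem 1.** At most $N$ samples are evaluated, and every posterior is Gaussian. A union bound shows that, with probability at least $1-2/N$,

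$$|g(x)-\mu(x)|\le u\sigma(x)\quad\text{and}\quad|g(x)|\ge N^{-2}\tag{7}$$

for all $x\in S$ at all steps. On this event every decided sample has the correct sign, and every undecided sample satisfies

$$N^{-2}\le|g(x)|<2u\,\sigma(x),\qquad\text{so that}\quad\sigma(x)>N^{-3}.\tag{8}$$

Put $\ell_0=2\log(2u)$, and group the evaluated samples by the value of $\sigma$ at their selection. Removing training samples only increases $\sigma$. Hence those with $\sigma\ge e^{-\ell_0}$ form an $\ell_0$-separated sequence, and they number at most $C(\log\log N)^d$.

For $\ell=2^i\ell_0\le3\log N$, those with $e^{-2\ell}\le\sigma<e^{-\ell}$ form a $2\ell$-separated sequence. By (8), $|g|\le e^{-\ell/2}$ along it. Lemma 1(ii) bounds its length by $C(g)\ell^{d-1}$. Summing over $i$ gives $C(g)(\log N)^{d-1}$.

Finally, take $N=\lceil\varepsilon^{-3}\rceil$, so that the Monte Carlo error exceeds $\varepsilon$ with probability at most $\varepsilon$. Choose $C_1$ with $\mathbb P(C(g)>C_1)\le\eta/2$, and abort after $C_1(\log N)^{d-1}$ evaluations. ∎

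***Remark.*** With the customary threshold $u=2$, the $U$ function follows the same path and stops no later. The larger threshold serves only to guarantee the labels. Theorem 1 also covers the correlation-based rule of [1], when that rule is restricted to undecided samples.

## 4. Optimal learning considering Kriging correlation

***Theorem 2.*** $n^*(\varepsilon,\infty)\ge cL^{d-1}$.

In particular, estimating $P_f$ merely to within $N^{-1/3}$ requires the same order of evaluations that the $U$ function uses to label all $N$ samples.

The proof uses the auxiliary kernel $\tilde K(x,x')=e^{-|x-x'|^2/4}$. Its Hilbert space, Kriging covariance and standard deviation are denoted by $\tilde H$, $\tilde k_X$ and $\tilde\sigma_X$. For a polynomial $P=\sum P_\alpha x^\alpha$,

$$\|e^{-x\cdot x/2}P\|_H^2=\sum\alpha!\,P_\alpha^2,\qquad\|e^{-x\cdot x/4}P\|_{\tilde H}^2=\sum2^{|\alpha|}\alpha!\,P_\alpha^2.\tag{9}$$

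Since $K=\tilde K^2$, the product theorem for kernels [18] gives $\|f^2\|_H\le\|f\|_{\tilde H}^2$. Comparing spectral densities gives $\|f\|_H\le2^{d/4}\|f\|_{\tilde H}$, and hence $\tilde\sigma_X\le2^{d/4}\sigma_X$. In both spaces, functions of unit norm are 1-Lipschitz on $\mathbb R^d$ and uniformly bounded on each compact subset of $\mathbb C^d$. In particular $\tilde\sigma_X$ is 1-Lipschitz.

### 4.1 An explicit limit state

Let $m=2^\nu\ge2$. Let $B$ be an integer with $1\le B\le m$ and $B\log m\le C_0m^{1/d}$, where $C_0$ is fixed. Put

$$A=\{0,\dots,m-1\}^{d-1}\times\{0,\dots,B-1\}.$$

Suppose that $G$ is analytic at $0$, with $G(0)=0$ and $G_y:=\partial_yG(0)\ne0$. Let $y=\psi_G(v,s)$ be the local solution of $G(v,y)=s$. Given functions $(f_{a,b})_{(a,b)\in A}$, define the square matrix $J(G)$ as follows. Its column $(a,b)$ lists the Taylor coefficients, with indices in $A$, of $f_{a,b}(v,\psi_G(v,s))$.

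***Lemma 2.*** There are functions $f_{a,b}$ with $\|f_{a,b}\|_{\tilde H}\le e^{Cm}$, and a function $G^*$ with $\|G^*\|_H\le2$, $G^*(0)=0$ and $G^*_y=1$, such that

$$|\det J(G^*)|\ge e^{-Cm|A|}.$$

**Proof.** Write $d'=d-1$, $k_j=2^{j/d}$ and $c_j=2^{-j-1}k_j^{-k_j/2}$. Define

$$Q_i=v_i\ \ (1\le i\le d'),\qquad Q_d=y,\qquad Q_{j+1}=Q_j-c_jQ_{j-d'}^2\ \ (j\ge d).\tag{10}$$

Put $Q_*=Q_{d'\nu+1}$ and $G^*=e^{-x\cdot x/2}Q_*$. The point of (10) is that degrees double every $d$ steps, whereas orders of vanishing on $\{Q_*=0\}$ double every $d-1$ steps.

*Norms.* Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients, which is submultiplicative. Induction gives $\deg Q_{j+1}\le k_j$ and $\|Q_j\|_1\le1+4\sum_{i\ge d}c_i\le2$. By (9),

$$\|G^*\|_H\le1+4\sum_{j\ge d}c_jk_j^{k_j/2}\le2.$$

Clearly $G^*(0)=0$ and $G^*_y=1$.

*Lowest terms.* Order the monomials $v^as^b$ first by $b$, then by $|a|$, and then lexicographically with $v_1\prec\dots\prec v_{d'}$. This is a well-order compatible with multiplication. For $j=i+d'p$ with $1\le i\le d'$, put $\omega_j=v_i^{2^p}$. Then $\omega_1\prec\omega_2\prec\cdots$ and $\omega_j=\omega_{j-d'}^2$.

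Let $q_j(v)=Q_j(v,\psi_{G^*}(v,0))$, and let $\lambda_j$ be its lowest monomial, taken to be $\infty$ if $q_j=0$. No $q_j$ has a constant term. Since $Q_*$ vanishes on the surface, (10) gives

$$q_j=\sum_{i=j}^{d'\nu}c_i\,q_{i-d'}^2,\qquad d\le j\le d'\nu.\tag{11}$$

We claim that $\lambda_j\succeq\omega_j$ for all $j\le d'\nu$. If not, choose a violating $j$ with the least $\lambda_j$. Then $j\ge d$, and (11) gives an $i\ge j$ with

$$\lambda_{i-d'}^2\preceq\lambda_j\prec\omega_j\preceq\omega_{i-d'}^2.$$

So $i-d'$ also violates the claim, and $\lambda_{i-d'}\prec\lambda_j$. This is a contradiction.

It follows that only the first summand of (11) contributes to $\omega_j$. The lowest term of $q_j$ is therefore $\kappa_j\omega_j$, where $\kappa_j=1$ for $j\le d'$ and $\kappa_j=c_j\kappa_{j-d'}^2$ otherwise. Since $\log(1/c_j)\le Cj2^{j/d}$,

$$2^{-p}\log\frac1{\kappa_{i+d'p}}=\sum_{t=1}^p2^{-t}\log\frac1{c_{i+d't}}\le C\sum_{t\ge1}t\,2^{-t/d}\le C.\tag{12}$$

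*Test functions.* Write $a_i=\sum_{p<\nu}a_{ip}2^p$ in binary, and set

$$f_{a,b}=e^{-x\cdot x/4}\,Q_*^b\prod_{i,p}Q_{i+d'p}^{a_{ip}}.$$

The polynomial factor has degree at most $CBm^{1-1/d}\le Cm/\log m$, and its $\|\cdot\|_1$-norm is at most $2^{B+d\nu}$. Thus (9) gives $\|f_{a,b}\|_{\tilde H}\le e^{Cm}$.

After substituting $y=\psi_{G^*}(v,s)$, the lowest term of $Q_*=se^{x\cdot x/2}$ is $s$. By (12), the lowest term of $f_{a,b}$ is then $v^as^b$ times a coefficient of size at least $e^{-C|a|}$. Hence $J(G^*)$ is triangular, with diagonal entries at least $e^{-Cm}$. ∎

### 4.2 The random limit state

Fix a chart, and keep the functions $f_{a,b}$ of Lemma 2. For $x_0\in V$, let $G=g(x_0+\cdot)-g(x_0)$ and

$$\Delta(x_0)=\frac1{|A|}\log^+\frac1{|\det J(G)|}.$$

***Lemma 3.*** $\mathbb E[\Delta(x_0)\mid g(x_0)=t_0]\le Cm$, uniformly for $x_0\in V$ and $|t_0|\le1$.

**Proof.** Move $x_0$ to the origin. The conditioning fixes $\xi_0$ in (3) and leaves the other $\xi_\alpha$ independent and standard normal. Put $M=dm$, which exceeds the total degree of every index in $A$.

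Let $G_\alpha$ denote the Taylor coefficients of $G$. The implicit function satisfies

$$G_y\psi_G=s-\sum_{(a,j)\ne(0,1)}G_{a,j}v^a\psi_G^j.$$

By induction on $k$, a coefficient of total degree $k$ in $\psi_G$ is a linear combination of terms

$$G_y^{-p}\,G_{\alpha_1}\cdots G_{\alpha_q},\qquad q\le p\le2k-1,\qquad\sum_i(|\alpha_i|-1)=k-1.$$

The entries of $J(G)$ are therefore combinations of such terms with $q\le p\le2M$ and $\sum(|\alpha_i|-1)\le M$. Consequently

$$W(\xi)=G_y^{2M|A|}\det J(G)$$

is a polynomial of degree at most $2M|A|$ in finitely many $\xi_\alpha$.

Its degree in the variables of high order is much smaller. For $i\ge0$, let block $i$ consist of the $\xi_\alpha$ with $2^i\le|\alpha|<2^{i+1}$. Each $G_\alpha$ is affine in $\xi$, and it involves block $i$ only if $|\alpha|\ge2^i$. For $i\ge1$, each term of an entry has at most $M/(2^i-1)$ such factors. Hence the degree of $W$ in block $i$ is at most $2^{1-i}M|A|$, for every $i\ge0$.

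The function $G^*$ corresponds to the coefficients $\xi^*$ defined by

$$\sum_\alpha\xi^*_\alpha\frac{x^\alpha}{\sqrt{\alpha!}}=Q_*(x)+(t_0-\beta(x))e^{x\cdot x/2}.$$

Here $\xi_0^*$ equals the conditioned value of $\xi_0$. Since $\|G^*\|_H\le2$ and $\sqrt{(2j)!}\le2^jj!$, we have $|\xi^*_\alpha|\le C(1+|\alpha|)^C$. Thus both the dimension of block $i$ and the norm of $\xi^*$ on it are at most $e^{C(i+1)}$.

Replace $\xi^*$ by $\xi$ one block at a time, applying Lemma A1 with the other blocks fixed. This gives

$$\mathbb E\log|W(\xi)|\ge\log|W(\xi^*)|-CM|A|\sum_{i\ge0}(i+1)2^{-i}\ge-Cm|A|.\tag{13}$$

The variable $G_y$ is normal with variance one and bounded mean. Therefore $\mathbb E\log|\det J(G)|\ge-Cm|A|$.

It remains to bound the positive part. Put $\Xi=1+\sup_{D_1}|G|$, so that $\mathbb E\,\Xi\le C$. Apply Rouché's theorem on $|y|=c|G_y|/\Xi$. It shows that $\psi_G$ is holomorphic and bounded by one on a polydisc of radius $c'(|G_y|/\Xi)^2$. By Cauchy's estimate, the entries of $J(G)$ are at most $e^{Cm}(\Xi/|G_y|)^{2M}$. Hence $\mathbb E\log^+|\det J(G)|\le Cm|A|$. Subtracting the two bounds proves the lemma. ∎

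The next lemma applies even to a training set chosen with full knowledge of $g$.

***Lemma 4.*** Let $n$ be large, $\ell\ge n^{1/d}\log n$ and $w=e^{-2\ell}$. Every random set $X$ of at most $n$ points satisfies

$$\mathbb E\Big[\frac{1_{\mathcal E'}}w\int_{T_w}\log\frac1{\tilde\sigma_X}\,dx\Big]\le C\min\big\{(n\ell)^{1/d},\,n^{1/(d-1)}\big\}.\tag{14}$$

**Proof.** Let $m$ be the least power of two with $m^{d-1}\lceil m/\ell\rceil\ge2n$, and put $B=\lceil m/\ell\rceil$. Then $|A|\ge2n$, and $m$ is bounded by the right side of (14). In particular $\ell\ge cm^{1-1/d}\log m$, so $B$ satisfies the conditions of Section 4.1.

Work on $\mathcal E'$ and fix $x_0=\Psi(v_0,s_0)\in T_w$. Up to powers of $\gamma$, the entries of $J=J(G)$ are Taylor coefficients at $(v_0,s_0)$ of the functions $f_{a,b}(\Psi-x_0)$. Hence $\|J\|\le e^{Cm}$.

The coefficient vectors of those combinations of the $f_{a,b}(\cdot-x_0)$ that vanish on $X$ form a subspace of dimension at least $|A|/2$. If $J$ has norm $\tau\le1$ on this subspace, then $|\det J|\le\tau^{|A|/2}e^{Cm|A|}$. So its norm there is at least $e^{-Cm-2\Delta(x_0)}$. After normalization, we obtain $f$ with $\|f\|_{\tilde H}=1$ and $f|_X=0$, such that $f\circ\Psi$ has a Taylor coefficient at $(v_0,s_0)$, with index in $A$, of size at least $e^{-Cm-2\Delta(x_0)}$.

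Put $F(z)=f(\Psi(hz_1,\dots,hz_{d-1},wz_d))$. It is bounded by $C$ on $D_2$. Since $w^{B-1}\ge e^{-2m}$, Cauchy's estimate gives $\sup_{D_{3/2}}|F|\ge e^{-Cm-2\Delta(x_0)}$. Now use $|f|\le\tilde\sigma_X\le1$, (6) and Lemma A2:

$$\frac1w\int_{T_w}\log\frac1{\tilde\sigma_X}\,dx\le C\int_{[-1,1]^d}\log\frac1{|F|}\le C\big(m+\Delta(x_0)\big).$$

Average over $x_0\in T_w$, whose volume is at least $cw$, and take expectations. The left side of (14) is then at most

$$Cm+\frac Cw\int_V\mathbb E\big[\Delta(x_0)\,1\{|g(x_0)|\le\gamma w\}\big]\,dx_0\le Cm,$$

by Lemma 3. ∎

### 4.3 From the Kriging variance to the failure probability

Errors on different parts of the limit state could cancel in (1). A nonnegative perturbation rules this out.

Call a chart *interior* if $[-2h,2h]^d\subset\Omega$. Let $X$ be the final training set of a strategy. For $0<\delta\le h$, let $\mathcal G_\delta$ be the event that $\mathcal E$ holds and $\tilde\sigma_X\ge\delta$ at some zero of $g$ in $V$.

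***Lemma 5.*** For an interior chart,

$$\mathbb P\big(\mathcal G_\delta,\ |\hat P_f-P_f|\le\varepsilon\big)\le C\varepsilon\,\delta^{-d(d+4)}.$$

**Proof.** Condition on the responses and the seed. The function $|V|^{-1}\int_V\tilde k_X(\cdot,x')^2dx'$ is nonnegative, vanishes on $X$, and has $H$-norm at most one. Let $\phi$ be its normalization in $H$. Under the posterior, $g=g^\perp+\zeta\phi$, where $\zeta$ is standard normal and independent of $g^\perp$. Fix $g^\perp$ as well. Then $\hat P_f$ is fixed, and $P_f$ is a nonincreasing function of $\zeta$.

Suppose that $\mathcal G_\delta$ holds at $\zeta_1$, with zero $x$. The function $\tilde k_X(x,\cdot)$ has norm $\tilde\sigma_X(x)$, so it is at least $\delta^2/2$ within distance $\delta/2$ of $x$. Hence $\phi(x)\ge2\delta'$ with $\delta'=c\delta^{d+4}$, and $\phi\ge\delta'$ within distance $\delta'$ of $x$.

For $0<t\le1$, the coordinates $\Psi$ show that the part of this ball where $-t\delta'<g\le0$ has volume at least $ct\delta'^d$. This part becomes safe when $\zeta$ increases by $t$, and $\rho\ge c$ on it. Therefore

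$$P_f(\zeta_1)-P_f(\zeta_2)\ge c\,\delta'^d\min(1,\zeta_2-\zeta_1)\qquad\text{for }\zeta_2>\zeta_1.$$

If $2\varepsilon\ge c\delta'^d$, the lemma is trivial. Otherwise, the values of $\zeta$ at which both events hold form a set of diameter at most $2\varepsilon/(c\delta'^d)$. ∎

**Proof of Theorem 2.** If $0<P_f<1$, then $g$ has a zero in $\Omega$. By Section 2.3, there are finitely many interior charts whose events $\mathcal E$ cover $\{0<P_f<1\}$ up to probability $(\pi_0-\eta)/2$. Hence

$$\mathbb P(|\hat P_f-P_f|>\varepsilon)\ge\eta+\frac{\pi_0-\eta}2-\sum_{\text{charts}}\mathbb P\big(\mathcal E,\ |\hat P_f-P_f|\le\varepsilon\big).\tag{15}$$

Let $n=\lfloor c_1L^{d-1}\rfloor$, and apply Lemma 4 with $\ell=n^2$. Let $\Lambda\ge1$ be fixed. By Markov's inequality, on $\mathcal E$ and outside an event of probability $C/\Lambda$, some point of $T_w$ has

$$\tilde\sigma_X\ge2\delta:=\exp(-\Lambda n^{1/(d-1)}).$$

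This point lies within $2w\le\delta$ of a zero in $V$, so $\mathcal G_\delta$ holds. By Lemma 5, each summand in (15) is at most

$$C/\Lambda+C\exp\big(-L+C\Lambda c_1^{1/(d-1)}L\big).$$

Choose $\Lambda$ large and then $c_1$ small. For small $\varepsilon$, the right side of (15) exceeds $\eta$. ∎

## 5. Multiple samples enrichment

We now restrict the number of iterations. Put

$$\Gamma_r(L)=\big(L/\log^dL\big)^{(d-1)/(d^r-1)}.$$

***Theorem 3.*** For all sufficiently small $\varepsilon$, simultaneously for all $r\ge1$,

$$cL^{d-1}\Gamma_r(L)\le n^*(\varepsilon,r)\le CL^{d-1}\Gamma_r(L).$$

In particular, $n^*(\varepsilon,r)=O(n^*(\varepsilon,\infty))$ if and only if $r\ge\log_d\log L-O(1)$.

The upper bound uses the fact that the Kriging variance can be updated before the responses arrive. The Kriging believer [19] and the MAPE rule of [1] use the same fact. With $L_N=3\log N$ and $\Gamma=\Gamma_r(L_N)$, define

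$$\ell_j=L_N\,\Gamma^{-(d^{r-j}-1)/(d-1)}\,e^{-(r-j)},\qquad j=1,\dots,r.\tag{16}$$

**Algorithm 2.** Enrichment in $r$ iterations

Start with $S_1=S$. For $j=1,\dots,r$:

1. While some sample of $S_j$ has $\sigma\ge e^{-\ell_j}$, add it to the batch and update $\sigma$.
2. Evaluate the batch in parallel and update $\mu$.
3. Label the decided samples of $S_j$ by the sign of $\mu$. Let $S_{j+1}$ consist of the others.

Return the fraction of $S$ labelled as failed.

**Proof of the upper bound.** At $r_0=\lceil\log_d\log L_N\rceil$ the factor $\Gamma$ is bounded, so we may assume $r\le r_0$. Then $L_N^{1/4}\le\ell_1\le\dots\le\ell_r=L_N$ for large $N$.

Work on the event (7). All assigned labels are correct, and $S_{r+1}$ is empty by (8).

The first batch is $\ell_1$-separated, and (16) gives $\ell_1^d\le L_N^{d-1}\Gamma\log^dL_N$. By Lemma 1(i), its size is at most $CL_N^{d-1}\Gamma$.

By (8), $|g|\le e^{-\ell_j/2}$ on $S_{j+1}$. By Lemma 1(ii), the size of batch $j+1$ is at most

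$$C(g)\,\ell_{j+1}^d/\ell_j=C(g)\,L_N^{d-1}\,\Gamma\,e^{1-(d-1)(r-j-1)}.$$

These sizes sum to at most $C(g)L_N^{d-1}\Gamma$. Take $N=\lceil\varepsilon^{-3}\rceil$ and conclude as in Theorem 1. ∎

**Proof of the lower bound.** The idea is that a batch is chosen before the limit state is known precisely, so it has to serve a whole tube of possible limit states.

Let $n=\lfloor c_1L^{d-1}\Gamma_r(L)\rfloor$ with $c_1\le1$. Fix a strategy and an interior chart. Let $\mathcal F_j$ be generated by the seed and the first $j$ iterations, and let $k_j,\sigma_j,\tilde\sigma_j$ refer to the training set after these iterations. Note that $\tilde\sigma_{j+1}$ is $\mathcal F_j$-measurable.

For $\Lambda\ge1$, put $\Lambda_j=2^{r-j}\Lambda$ and

$$t_1=\Lambda_1n^{1/d}\log n,\qquad t_{j+1}=\Lambda_{j+1}(nt_j)^{1/d}.$$

For large $n$, every $t_j$ is at least $n^{1/d}\log n$. Since $\prod_{i\ge0}(2^i\Lambda)^{d^{-i}}\le4\Lambda^2$ and $n\le L^d$,

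$$t_r\le4\Lambda^2\,n^{(1-d^{-r})/(d-1)}(\log n)^{d^{1-r}}\le C\Lambda^2c_1^{1/d}L.\tag{17}$$

Put $w_j=e^{-2t_j}$ and $w_0=\frac12\min_{1\le j\le r}w_j$. Define the subsets of $V$

$$\mathcal B_1=\{\tilde\sigma_1<e^{-t_1}\},\qquad\mathcal B_{j+1}=\{\tilde\sigma_j\ge e^{-t_j},\ \tilde\sigma_{j+1}<e^{-t_{j+1}}\}.$$

We claim that

$$\frac1{w_0}\,\mathbb E\big[1_{\mathcal E}\operatorname{vol}(\mathcal B_j\cap T_{w_0})\big]\le\frac C{\Lambda_j},\qquad j=1,\dots,r.\tag{18}$$

*The first iteration.* Some polynomial $P$ of degree at most $Cn^{1/d}$, with largest coefficient of modulus one, vanishes on the first batch. By (9), $f=e^{-x\cdot x/4}P$ has $\tilde H$-norm at most $\exp(Cn^{1/d}\log n)$. By Cauchy's estimate, $\sup_{D_{3h/2}}|f|\ge\exp(-Cn^{1/d})$. Lemma A2 gives $\int_V\log(1/\tilde\sigma_1)\le Cn^{1/d}\log n$, so $\operatorname{vol}(\mathcal B_1)\le C/\Lambda_1$. The set $\mathcal B_1$ is independent of $g$, and $g(x)$ has a bounded density. This proves (18) for $j=1$.

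*Later iterations.* Condition on $\mathcal F_j$ and fix $x\in\mathcal B_{j+1}$, so that $\sigma_j(x)\ge2^{-d/4}e^{-t_j}$. The process

$$g^\perp=g-g(x)\,k_j(\cdot,x)/\sigma_j(x)^2$$

is independent of $g(x)$. If $x\in T_{w_j}$, then $\|g-g^\perp\|_H\le Ce^{-t_j}$. For large $n$ this implies $|g-g^\perp|<\gamma h/8$ on $D_{4h}$. The event $\mathcal C=\{\sup_{D_{4h}}|g^\perp-\gamma y|<3\gamma h/8\}$ therefore satisfies

$$\mathcal E\cap\{x\in T_{w_0}\}\subset\mathcal C,\qquad\mathcal C\cap\{x\in T_{w_j}\}\subset\mathcal E'.$$

The normal density $p$ of $g(x)$ obeys $p(s)\le p(s+t)+p(s-t)$ for $|t|\le\sigma_j(x)$. Integrate this over $|s|\le\gamma w_0$ and $0\le t\le\gamma w_j/2$. Since $\mathcal C$ is independent of $g(x)$, we obtain

$$\frac1{w_0}\mathbb P(\mathcal E,\ x\in T_{w_0}\mid\mathcal F_j)\le\frac4{w_j}\mathbb P(\mathcal E',\ x\in T_{w_j}\mid\mathcal F_j).$$

Integrate over $x\in\mathcal B_{j+1}$ and take expectations. On $\mathcal B_{j+1}$ we have $\log(1/\tilde\sigma_{j+1})>t_{j+1}$. Lemma 4 thus bounds the right side by $C(nt_j)^{1/d}/t_{j+1}=C/\Lambda_{j+1}$. This proves (18).

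*Conclusion.* If $\tilde\sigma_r<e^{-t_r}$ throughout $T_{w_0}$, then the sets $\mathcal B_j$ cover $T_{w_0}$. On $\mathcal E$ this tube has volume at least $cw_0$. Summing (18) shows that this happens together with $\mathcal E$ with probability at most $C/\Lambda$.

On the rest of $\mathcal E$, the Lipschitz property of $\tilde\sigma_r$ gives $\mathcal G_\delta$ with $\delta=e^{-t_r}/2$. By Lemma 5 and (17), each summand in (15) is at most

$$C/\Lambda+C\exp\big(-L+C\Lambda^2c_1^{1/d}L\big).$$

Choose $\Lambda$ large and then $c_1$ small, both independently of $r$. ∎

## 6. Examples

### 6.1 Two random inputs

Table 1 specializes (2) to $d=2$, the dimension of the example in [1]. The first few iterations remove most of the cost of a one-shot design.

**Table 1.** Order of the optimal number of evaluations for $d=2$.

| Iterations $r$ | $n^*(\varepsilon,r)$ |
|---|---|
| 1 | $L^2/(\log L)^2$ |
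| 2 | $L^{4/3}/(\log L)^{2/3}$ |
| 3 | $L^{8/7}/(\log L)^{2/7}$ |
| $\log_2\log L$ or more | $L$ |

### 6.2 Normal inputs with a quadratic trend

The Rastrigin function in [1] has normal inputs and grows quadratically in modulus, so its limit state is bounded. The sequential results extend to Kriging models of this kind.

***Corollary 1.*** Suppose that $|\beta(x)|\ge c|x|^2$ for large $|x|$. Then Theorems 1 and 2 hold for unbounded $\Omega$, and in particular for normal inputs.

**Proof.** Section 4 did not use the boundedness of $\Omega$, so only Theorem 1 needs checking.

The supremum of $|g-\beta|$ over a unit cube has Gaussian tails. By stationarity and the Borel–Cantelli lemma, $|g(x)|\ge c|x|^2-C(g)$. Thus $\{|g|\le1\}$ is bounded, and Lemma 1(ii) still applies.

The samples selected with $\sigma\ge e^{-\ell_0}$ satisfy $|g|\le2u$, so they lie in $C(g)u^{d/2}$ unit cubes. By stationarity and Lemma 1(i), each cube contains at most $C\ell_0^d$ of them. Their total is at most $C(g)(\log N)^{d/4}(\log\log N)^d\le C(g)(\log N)^{d-1}$. The rest of the proof is unchanged. ∎

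## 7. Conclusion

For Kriging with the Gaussian kernel, the optimal number of evaluations is given by (2) for every number of iterations. The $U$ learning function is optimal up to a constant factor among all sequential strategies. Neither the Kriging correlation nor multi-step lookahead can change this order, and a triple-logarithmic number of parallel iterations attains it.

The results are asymptotic in fixed dimension, and the constants are not optimized. They assume exact evaluations and a correctly specified model with known trend and hyper-parameters. For unbounded inputs with a constant trend, the limit state is unbounded. The lower bounds remain valid in that case, but matching upper bounds are not proved here.

## Appendix

### A1. Polynomials of Gaussian variables

We use the Brudnyi–Ganzburg inequality [20]. Let $p$ be a polynomial of degree at most $k$ on $\mathbb R^q$, let $\mathcal K$ be a convex body, and let $E\subset\mathcal K$ have positive volume. Then

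$$\sup_{\mathcal K}|p|\le\big(4q\,|\mathcal K|/|E|\big)^k\sup_E|p|.\tag{A.1}$$

***Lemma A1.*** For such $p$, for $\xi$ standard normal in $\mathbb R^q$, and for any $\xi^*\in\mathbb R^q$,

$$\mathbb E\log|p(\xi)|\ge\log|p(\xi^*)|-k\log\big(Cq(1+|\xi^*|)\big),$$

where $C$ is absolute.

**Proof.** We may assume that $p$ is not constant. The law of $\xi$ is a mixture of uniform laws on centered balls $\mathcal K_R$, with $R^2\sim\chi^2_{q+2}$. Let $M_R=\sup_{\mathcal K_R}|p|$. By (A.1), $\mathbb P(|p(\xi)|\le e^{-kt}M_R\mid R)\le4qe^{-t}$. Hence

$$\mathbb E[\log|p(\xi)|\mid R]\ge\log M_R-k\log(4eq).$$

Chebyshev's growth bound for polynomials, applied on the line through $0$ and $\xi^*$, gives $|p(\xi^*)|\le(2\max\{1,|\xi^*|/R\})^kM_R$. Since $\mathbb E\log^+(1/R)\le C$, the lemma follows. ∎

### A2. Logarithmic averages of analytic functions

***Lemma A2.*** Let $F$ be holomorphic near $D_2\subset\mathbb C^d$, with $|F|\le1$ on $D_2$. Then

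$$\int_{[-1,1]^d}\log\frac1{|F|}\le C\log\frac1{\sup_{D_{3/2}}|F|}.$$

**Proof.** Let $\omega_z$ be the harmonic measure of $\{|z|<2\}\setminus[-1,1]$. By Harnack's inequality, $\omega_z\ge c\,\omega_{3i/2}$ for $|z|=3/2$. On $[-1,1]$, the measure $\omega_{3i/2}$ dominates the harmonic measure of the upper half-disc, whose density there is positive and continuous. Thus every nonpositive subharmonic function $\chi$ on the closed disc satisfies

$$\chi(z)\le c\int_{-1}^1\chi\qquad\text{for }|z|=3/2.$$

The maximum of $|F|$ on $D_{3/2}$ is attained at a point with all $|z_i|=3/2$. Starting from this point, apply the inequality to $\log|F|$ in each variable in turn. ∎
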